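# Careful Restarts: A (4+ε)-Approximation for Euclidean k-means in Õ(nkd) Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The k-means++ method runs in $O(nkd)$ time, but it is only $\Theta(\log k)$-competitive, and the known algorithms with small constant guarantees are far slower. We show that much of this gap can be closed by restarting in the right way. Between trials, we move every data point slightly away from its nearest center. When each trial is k-means++ followed by sampled swaps, this gives exactly $k$ centers with expected cost at most $4+\epsilon$ times the optimum, in expected time $\tilde O(nkd)$ for every fixed $\epsilon>0$. With exhaustive swaps, it gives a deterministic polynomial-time $(3+\epsilon)$-approximation.

## 1 Introduction

Given $n$ points in $\mathbb R^d$ and an integer $k\le n$, the k-means problem asks for $k$ centers minimizing the potential $\phi$, the total squared distance from the points to their nearest centers.

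Arthur and Vassilvitskii [4] showed that a simple random seeding, k-means++, achieves $E[\phi]=O(\log k)\,\phi_{\rm OPT}$ in $O(nkd)$ time. Their first open question was whether keeping the best of several trials does better. For independent trials the answer is no, even with polynomially many of them [7]. Adding local search does give a constant ratio, but local optima can be nearly 9 times worse than the optimum, for any fixed swap size [17]. Smaller ratios have come from linear programming and dual fitting, at a much higher running time.

In this paper, we let each trial influence the next. We keep a working copy $z_i$ of every data point. After a trial, we replace $z_i$ by
$$z_i+\delta\,(z_i-s(i)),$$
where $s(i)$ is the center nearest to $z_i$ and $\delta$ is a small constant. The next trial clusters the moved points. At the end, we return the trial that is best on the original data. We call this update *repulsion*.

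To see why it helps, place points on a line at $2j\pm\frac14$, and place centers at the odd integers. Each point pays nine times what it would pay with centers at the even integers. Repulsion moves the two points of each optimal cluster toward each other, although it knows nothing about these clusters. We prove that something similar always happens. Whenever local search returns a poor solution, repulsion lowers a nonnegative quantity defined by the optimal clustering, and this cannot go on for long.

**Theorem 1.1.** *For every $\epsilon\in(0,1]$ there is a randomized algorithm that, on any $n\ge k$ points in $\mathbb R^d$, returns $k$ centers with $E[\phi]\le(4+\epsilon)\phi_{\rm OPT}$. Its expected number of arithmetic operations is*
$$(2/\epsilon)^{O(1/\epsilon)}\cdot nk\,(d+\log k)\log\log k .$$

A version with single swaps achieves $6+\epsilon$, with the leading factor reduced to $\mathrm{poly}(1/\epsilon)$. In the other direction, more time buys a better ratio.

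**Theorem 1.2.** *For every fixed $\epsilon>0$ there is a deterministic polynomial-time $(3+\epsilon)$-approximation for Euclidean k-means on rational input. This holds both when the centers are unrestricted and when they must come from a given finite subset of $\mathbb R^d$.*

Neither algorithm solves a linear program or assumes anything about the data.

### 1.1 Related work

The worst-case expected ratio of k-means++ is now known to be $2\ln k+O(1)$ [19]. Lattanzi and Sohler [18] obtained a constant ratio by following it with $O(k\log\log k)$ sampled swaps. Choo et al. [10] reduced the number of swaps to $O(k)$ and gave an $\tilde O(nkd)$ implementation. Beretta et al. [6] improved the constant of [18] to 26.64, and reached $9+\epsilon$ with larger swaps in time $nd\cdot k^{\mathrm{poly}(1/\epsilon)}$. We know of no earlier ratio below 9 in time $\tilde O(nkd)$ for all $k$.

In polynomial time, Kanungo et al. [17] obtained $9+\epsilon$ by local search. This was improved to 6.357 [1], to 5.912 [11], to $4+\epsilon$ [9, 8], and most recently to $3+\ln2+\epsilon\approx3.694$ [3]. Coresets [13] let these algorithms run in time $\tilde O(nkd)+\mathrm{poly}(k)$, but the polynomial has large degree, so this is near-linear only for small $k$. Theorem 1.1 matches the ratio of [9, 8] at nearly the speed of k-means++ for every $k$. Theorem 1.2 improves the ratio of [3], though not at that speed.

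We use several earlier ideas. The test swaps of Lemma 3.3 are those of Arya et al. [5], Kanungo et al. [17] and Gupta and Tangwongsan [15], except that we attach optimal clusters to current centers at random. Proposing swaps by $D^2$ weighting is due to [18, 6], and our random marking is a form of color-coding [2]. Perturbing the data to escape local optima is a known heuristic [12], and Lemma 3.2 resembles the energy argument for weak regularity [14]. To our knowledge, the repulsion step and its analysis are new, as is the way we find a multiple swap in near-linear time.

## 2 Preliminaries

We write the data as $x=(x_1,\dots,x_n)$ and the working copy as $z=(z_1,\dots,z_n)$. We regard both as vectors in $(\mathbb R^d)^n$, with $\langle u,v\rangle=\sum_i\langle u_i,v_i\rangle$.

A solution $\mathcal C$ is a list of $k$ centers. Two entries of the list may have the same location. We let $\phi(\mathcal C)$ denote its potential on $x$. For the working copy, $s(i)$ is the center nearest to $z_i$, with ties broken by list order, and
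$$e_i=z_i-s(i),\qquad D_i=\|e_i\|,\qquad \psi=\sum_iD_i^2,\qquad \psi_c=\sum_{i:\,s(i)=c}D_i^2 .$$
Thus $\psi$ is the potential on $z$. In running times, logarithms are taken to be at least 1.

We need the following standard facts (see [16, 4]).

**Lemma 2.1.** *Let $S$ be a finite list of points with mean $\mu$. For every point $y$,*
$$\sum_{v\in S}\|v-y\|^2=\sum_{v\in S}\|v-\mu\|^2+|S|\,\|\mu-y\|^2 .$$
*If $y$ is the mean of $t$ independent uniform samples from $S$, the expectation of this sum is $(1+1/t)\sum_{v\in S}\|v-\mu\|^2$.*

### 2.1 The k-means++ seeding

The k-means++ seeding takes a uniformly random point as its first center. It takes each later center to be $z_i$ with probability proportional to the current $D_i^2$, which is called $D^2$ *weighting*. If the potential reaches zero early, we fill the list with repeated centers.

**Theorem 2.1** ([4]). *On any point set, the expected potential after k-means++ seeding is at most $8(\ln k+2)$ times the optimal potential.*

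### 2.2 The swap step

Fix an integer $p\ge1$ and a number $0<\delta\le1/100$. A swap step tries to split one cluster, and makes room by deleting centers elsewhere. It does nothing if $\psi=0$.

1. Draw an index $j_1$ with probability $D_{j_1}^2/\psi$, and let $c=s(j_1)$. Draw $q$ uniformly from $\{1,\dots,p\}$. Draw $j_2,\dots,j_q$ independently from $\{j:s(j)=c\}$, with probabilities $D_j^2/\psi_c$. Let $Q$ be the list $z_{j_1},\dots,z_{j_q}$, and with probability $1/2$ append $c$ to it.
2. Mark each center other than $c$ independently with probability $\delta$. Let $u_i$ be the squared distance from $z_i$ to the nearest point among $Q$ and the unmarked centers other than $c$. Give each marked center $c'$ the price
$$\pi(c')=\sum_{i:\,s(i)=c'}\max(0,\,u_i-D_i^2).$$
3. If at least $|Q|-1$ centers are marked, form a new solution by removing $c$ and the $|Q|-1$ cheapest marked centers, and inserting $Q$. Accept it if it lowers $\psi$.

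### 2.3 The full algorithm

Let
$$N=2\left(\frac{2p}{\delta^3}\right)^p,\qquad K=\left\lceil kN\left(\frac{50}{\delta}+2\ln(4\ln k+8)\right)\right\rceil,\qquad T=\left\lceil\frac1\delta\ln\frac1\delta\right\rceil .$$
A *trial* on $z$ runs k-means++ seeding on $z$ and then performs $\tau$ swap steps, where $\tau$ is uniform in $\{K,\dots,2K-1\}$. Our algorithm, `repel`, is as follows.

1. Set $z=x$.
2. Run a trial on $z$, and record its solution.
3. Replace $z$ by $z+\delta e$, where $e$ is computed from that solution.
4. Repeat Steps 2 and 3 until there have been $T$ trials. Return the recorded solution with the smallest $\phi$.

## 3 `repel` is $(4+\epsilon)$-competitive

This section proves the approximation guarantee.

**Theorem 3.1.** *The solution returned by `repel` satisfies $E[\phi]\le(4+2/p+270\delta)\,\phi_{\rm OPT}$.*

The proof has two parts. We first show that repulsion turns a certain inequality about one trial into a guarantee for the best trial. We then show that our trials satisfy this inequality.

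Throughout, fix a partition of $\{1,\dots,n\}$ into $k$ nonempty clusters, and let $A(i)$ be the cluster containing $i$. It will be an optimal partition for $x$, but the lemmas hold for any partition. Let $L$ be the linear map that subtracts from each $z_i$ the mean of $z$ over $A(i)$. This is an orthogonal projection. Define
$$W(z)=\|Lz\|^2,\qquad R=\sum_A\frac1{|A|}\sum_{i,j\in A}\Big(\|z_i-s(j)\|^2-D_i^2\Big).$$
Here $W(z)$ is the potential of the fixed partition on $z$. The quantity $R\ge0$ is the expected extra cost if each point must use the center of a random member of its own cluster.

### 3.1 The effect of repulsion

**Lemma 3.1.** $R=2W(z)-2\langle Lz,e\rangle$.

*Proof.* Expand $z_i-s(j)=(z_i-z_j)+e_j$ in the definition of $R$. The terms $\|z_i-z_j\|^2$ contribute $2W(z)$ by Lemma 2.1. The terms $\|e_j\|^2$ cancel the terms $D_i^2$. The average of $z_i-z_j$ over $i\in A(j)$ is $-(Lz)_j$, so the remaining terms contribute $-2\langle Lz,e\rangle$. ∎

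Local search gives, roughly, $\psi\le W+R$. Bounding the inner product by Cauchy–Schwarz then leads to the ratio 9 of [17], whereas without that term the ratio would be 3. However, $2\langle Lz,e\rangle$ is also the derivative of $W$ in the direction $e$. So the term that hurts one trial measures the progress that repulsion makes for the next.

The next lemma makes this precise. The parameters $b$ and $\beta$ are zero until Section 5.

**Lemma 3.2.** *Let $a,b,\beta\ge0$ and $0<\rho\le3$ satisfy $(1+5\delta)b\le1+a/\rho$. Run `repel` with any trial procedure whose output satisfies, for every $z$,*
$$E[\psi]\le aW(z)+\rho\,E[R]+b\|z-x\|^2+\beta. \tag{3.1}$$
*Then the returned solution has $E[\phi]\le(1+7\delta)\big((a+2\rho)W(x)+\beta\big)$.*

*Proof.* Put $\gamma=1+5\delta$ and $\kappa=2+a/\rho$, and define
$$H(z)=\gamma\rho\,W(z)+\|z-x\|^2 .$$
Consider a trial on $z$ with output $\mathcal C$, and write $w=z-x$. Assigning $x_i$ to $s(i)$ shows that
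$$\phi(\mathcal C)\le\|e-w\|^2=\psi-2\langle w,e\rangle+\|w\|^2 .$$
Since $\|Le\|^2\le\psi$ and $\gamma\rho\le4$, we also have
$$\frac{H(z+\delta e)-H(z)}{\delta}\le2\gamma\rho\langle Lz,e\rangle+2\langle w,e\rangle+5\delta\psi .$$
Add these two inequalities. The terms $\langle w,e\rangle$ cancel, and Lemma 3.1 gives
$$\phi(\mathcal C)+\frac{H(z+\delta e)-H(z)}{\delta}\le\gamma(\psi-\rho R)+2\gamma\rho\,W(z)+\|w\|^2 .$$
By (3.1), the expectation of the right side given $z$ is at most
$$\gamma(a+2\rho)W(z)+(1+\gamma b)\|w\|^2+\gamma\beta\ \le\ \kappa H(z)+\gamma\beta .$$

Let $H_t$ be the expected value of $H$ after $t$ repulsions. Let $\Phi$ be the expected potential of the returned solution, which is at most that of any one trial. For $0\le t<T$ we have shown
$$\Delta_t:=\Phi-\gamma\beta-\kappa H_t\ \le\ \frac{H_t-H_{t+1}}{\delta}=\frac{\Delta_{t+1}-\Delta_t}{\kappa\delta}.$$
Hence $\Delta_{t+1}\ge(1+\kappa\delta)\Delta_t$. On the other hand, $\Delta_T\le\Phi$ because $H\ge0$. Since $1+\kappa\delta\ge1+2\delta\ge\exp(\delta)$,
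$$\Delta_0\le(1+\kappa\delta)^{-T}\Phi\le\delta\Phi .$$
Finally, $\kappa H_0=\gamma(a+2\rho)W(x)$, so $(1-\delta)\Phi\le\gamma\big((a+2\rho)W(x)+\beta\big)$. The lemma follows from $\gamma/(1-\delta)\le1+7\delta$. ∎

### 3.2 A single trial

We now prove (3.1) with $a$ close to 2 and $\rho$ close to $1+1/p$. Fix $z$ and a solution $\mathcal C$, and write $W=W(z)$. We begin with a random family of test swaps, which is used only in the analysis.

From each cluster $A$, independently draw a uniform *sample* $j_A\in A$. Call the center $s(j_A)$ the *anchor* of $A$. For $i\in A$, put $r_i=\|z_i-s(j_A)\|^2$. Then
$$r_i\ge D_i^2\qquad\text{and}\qquad E\Big[\sum_i(r_i-D_i^2)\Big]=R .$$

Let $m_c$ be the number of clusters anchored at $c$. Call $c$ *lonely* if $m_c=0$, *light* if $1\le m_c\le p$, and *heavy* if $m_c>p$. There are $k$ clusters and $k$ centers, so the number of lonely centers is
$$\ell=\sum_{c:\,m_c\ge1}(m_c-1).$$

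A *test* $\sigma$ consists of a group $G_\sigma$ of clusters and an equally large set $X_\sigma$ of centers to remove.

- Each light center $c$ has one test. Its group consists of the clusters anchored at $c$. It removes $c$ and a uniformly random set of $m_c-1$ lonely centers.
- Each cluster $A$ with a heavy anchor has one test. Its group is $\{A\}$, and it removes one uniformly random lonely center.

The formula for $\ell$ shows that there are enough lonely centers for each test. The groups partition the clusters, and $|X_\sigma|\le p$.

Let $y_A$ be a proposed new center for each cluster $A$. It may depend on the samples. Define
$$g_\sigma=\sum_{A\in G_\sigma}\sum_{i\in A}\big(D_i^2-\|z_i-y_A\|^2\big)-\sum_{i:\,s(i)\in X_\sigma}(r_i-D_i^2),\qquad h_\sigma=\sum_{i:\,s(i)\in X_\sigma}r_i .$$

**Lemma 3.3.** *(a) No cluster outside $G_\sigma$ has its anchor in $X_\sigma$. Replacing $X_\sigma$ by the points $y_A$, $A\in G_\sigma$, gives potential at most $\psi-g_\sigma$ on $z$.*

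*(b) We have*
$$E\Big[\sum_\sigma g_\sigma\Big]\ge\psi-E\Big[\sum_i\|z_i-y_{A(i)}\|^2\Big]-\Big(1+\frac1p\Big)R,\qquad E\Big[\sum_\sigma h_\sigma\Big]\le\Big(1+\frac1p\Big)(\psi+R).$$

*Proof.* Lonely centers are not anchors, and a light center is removed only by the test whose group contains all of its clusters. This proves the first statement of (a).

For the second, assign $i$ to $y_{A(i)}$ if $A(i)\in G_\sigma$. Otherwise, assign it to the anchor of $A(i)$ if $s(i)\in X_\sigma$, and to $s(i)$ if not. Since $r_i\ge D_i^2$ for every $i$, this assignment costs at most $\psi-g_\sigma$.

For (b), condition on the samples. A light center is removed by one test, and a heavy center by none. The expected number of tests removing a given lonely center is
$$\frac1\ell\Big(\sum_{c\text{ light}}(m_c-1)+\sum_{c\text{ heavy}}m_c\Big)\le1+\frac1p,$$
because $m_c\le(1+1/p)(m_c-1)$ when $m_c>p$. Both bounds follow by summing over the tests and averaging over the samples. ∎

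We would like to take $y_A=z_{j_A}$. The new centers of a test would then all be served by one current center, and this is why the swap step can find them together. The difficulty is that $D^2$ weighting rarely draws a sample that is very close to its anchor. In that case we use the anchor itself.

For a cluster $A$ anchored at $c$, call $j_A$ *near* if
$$|A|\,D_{j_A}^2\le\delta^2\Big(\frac\psi k+\frac{\psi_c}{m_c}\Big), \tag{3.2}$$
and *far* otherwise. For the rest of this section, set $y_A=c$ if $j_A$ is near, and $y_A=z_{j_A}$ if it is far.

The right sides of (3.2) sum to at most $2\delta^2\psi$ over all clusters. Also,
$$\|z_i-y_A\|^2\le(1+\delta)\|z_i-z_{j_A}\|^2+(1+1/\delta)\|z_{j_A}-y_A\|^2 .$$
Lemma 2.1 with $t=1$ therefore gives
$$E\Big[\sum_i\|z_i-y_{A(i)}\|^2\Big]\le2(1+\delta)W+4\delta\psi. \tag{3.3}$$

Next we compare the tests with the swap step. Say that the step *proposes* $(J,\iota)$ if it draws each index of the set $J$ once and no others, and appends $c$ exactly when $\iota=1$. Let $F(J,\iota)\ge0$ be the expected decrease in $\psi$ given this proposal.

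For a test $\sigma$ whose clusters are anchored at $c$, let $J_\sigma$ be the set of far samples of these clusters. Set $\iota_\sigma=1$ if $c$ is heavy or one of these clusters has a near sample. Otherwise set $\iota_\sigma=0$.

**Lemma 3.4.** *If $J_\sigma$ is empty, then $g_\sigma\le0$. Otherwise,*
$$F(J_\sigma,\iota_\sigma)\ge(\delta/2)^p\max(0,\ g_\sigma-8\delta h_\sigma).$$

*Proof.* If $J_\sigma$ is empty, the test inserts only copies of $c$. This cannot lower $\psi$, so $g_\sigma\le0$ by Lemma 3.3(a).

Otherwise, fix the test and suppose the step proposes $(J_\sigma,\iota_\sigma)$. Only the marks remain random. Let $\Lambda$ be the set of lonely centers in $X_\sigma$. The list $Q$ contains $y_A$ for every $A\in G_\sigma$, it contains $c$ if $c$ is heavy, and $|Q|-1\le|\Lambda|$.

For a set $M$ of marked centers, define
$$S(M)=\sum_{i:\,s(i)\in M\cup\{c\}}u_i+\sum_{i:\,s(i)\notin M\cup\{c\}}\min(u_i,D_i^2).$$
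This is an upper bound on the potential after removing $M\cup\{c\}$ and inserting $Q$. Moreover, $S(M)=S(\emptyset)+\sum_{c'\in M}\pi(c')$, and prices are nonnegative. So whenever all of $\Lambda$ is marked, the step ends with potential at most $S(\Lambda)$.

Call $i$ *displaced* if $s(i)\in X_\sigma$ and $A(i)\notin G_\sigma$. Consider a center $c'\in X_\sigma$ that serves at least one displaced point. Among the anchors of the clusters of these points, let the *guard* of $c'$ be one closest to $c'$. For each such point $i$, the anchor of $A(i)$ is within $D_i+\sqrt{r_i}$ of $c'$. Hence the guard is within $2D_i+\sqrt{r_i}\le3\sqrt{r_i}$ of $z_i$.

There are at most $p$ guards, and none lies in $X_\sigma$ by Lemma 3.3(a). Let $\mathcal E$ be the event that all of $\Lambda$ is marked and no guard is marked. Then
$$\Pr[\mathcal E]\ge\delta^p(1-\delta)^p\ge(\delta/2)^p .$$
Condition on $\mathcal E$, and consider the term of $S(\Lambda)$ belonging to $i$.

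- If $A(i)\in G_\sigma$, the term is at most $u_i\le\|z_i-y_{A(i)}\|^2$.
- If $A(i)\notin G_\sigma$ and $s(i)\notin X_\sigma$, the term is at most $D_i^2$. This includes the case $s(i)=c$, since then $c$ is heavy and lies in $Q$.
- If $i$ is displaced, its guard ensures $u_i\le9r_i$. Unless the anchor of $A(i)$ is marked, we even have $u_i\le r_i$. (The guard or the anchor can be $c$ only if $c$ is heavy, and then $c$ lies in $Q$.) The anchor is not in $\Lambda$, so it is marked with conditional probability at most $\delta$. The term thus has expectation at most $(1+8\delta)r_i$.

Summing gives $E[S(\Lambda)\mid\mathcal E]\le\psi-g_\sigma+8\delta h_\sigma$. The step never increases $\psi$, so the lemma follows. ∎

We can now bound the progress of one step. Define
$$v(\mathcal C)=(1-20\delta)\psi-2(1+\delta)W-(1+8\delta)\Big(1+\frac1p\Big)R .$$

**Lemma 3.5.** *A swap step from $\mathcal C$ lowers $\psi$ by at least $v(\mathcal C)/(kN)$ in expectation.*

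*Proof.* If $\psi=0$, then $v(\mathcal C)\le0$ and there is nothing to prove. Assume $\psi>0$.

Call a nonempty set $J$ *possible* if it equals $J_\sigma$ for some test under some choice of samples. Its indices lie in distinct clusters and have a common nearest center $c$. Put $\omega(J)=\prod_{j\in J}1/|A(j)|$.

For any choice of samples, the sets $J_\sigma$ are disjoint, so at most one test has $J_\sigma=J$. This requires every index of $J$ to be a sample, which has probability $\omega(J)$. Therefore
$$E\Big[\sum_{\sigma:\,J_\sigma\ne\emptyset}F(J_\sigma,\iota_\sigma)\Big]\le\sum_{J\text{ possible}}\ \sum_{\iota}\omega(J)F(J,\iota). \tag{3.4}$$

Now let $J$ be possible, and consider a choice of samples that produces it. Every $j\in J$ is far, so
$$\frac{D_j^2}{\psi}\ge\frac{\delta^2}{k\,|A(j)|}.$$
If $|J|\ge2$, then $c$ is light under this choice, so we also have
$$\frac{D_j^2}{\psi_c}\ge\frac{\delta^2}{p\,|A(j)|}.$$
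Use the first bound for $j_1$ and the second for the other indices. The step then proposes $(J,\iota)$ with probability at least
$$\frac1{2p}\cdot\frac{\delta^2}{k}\Big(\frac{\delta^2}{p}\Big)^{|J|-1}\omega(J)\ \ge\ \frac1{2k}\Big(\frac{\delta^2}{p}\Big)^p\omega(J).$$

Together with (3.4) and Lemma 3.4, this shows that the expected decrease is at least
$$\frac1{2k}\Big(\frac{\delta^2}{p}\Big)^p\Big(\frac\delta2\Big)^pE\Big[\sum_\sigma(g_\sigma-8\delta h_\sigma)\Big]=\frac1{kN}\,E\Big[\sum_\sigma(g_\sigma-8\delta h_\sigma)\Big].$$
By Lemma 3.3(b) and (3.3), the last expectation is at least
$$\psi-2(1+\delta)W-4\delta\psi-\Big(1+\frac1p\Big)R-8\delta\Big(1+\frac1p\Big)(\psi+R)\ \ge\ v(\mathcal C).\qquad∎$$

**Lemma 3.6.** *The output of a trial on $z$ satisfies*
$$(1-20\delta)E[\psi]\le(2+3\delta)W+(1+8\delta)\Big(1+\frac1p\Big)E[R].$$

*Proof.* Let $\mathcal C_t$ be the solution after $t$ swap steps, and let $\Psi_t$ be its expected potential on $z$. The optimal potential on $z$ is at most $W$, so Theorem 2.1 gives $\Psi_0\le8(\ln k+2)W$.

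By Lemma 3.1 and Cauchy–Schwarz, $R\le2W+2\sqrt{W\psi}\le10W+\psi/8$. Since $\delta\le1/100$, every solution satisfies
$$v(\mathcal C)\ge0.8\psi-2.02W-2.16\,(10W+\psi/8)\ge\tfrac12(\psi-48W).$$
Lemma 3.5 now gives $\Psi_{t+1}-48W\le(1-\frac1{2kN})(\Psi_t-48W)$. Hence
$$\Psi_K\le48W+\exp\Big(-\frac K{2kN}\Big)\Psi_0\le50W .$$

Apply Lemma 3.5 again, this time averaging over the random stopping point $\tau$:
$$E[v(\mathcal C_\tau)]\le\frac{kN}{K}\sum_{t=K}^{2K-1}(\Psi_t-\Psi_{t+1})\le\frac{kN}{K}\cdot50W\le\delta W .$$
This is the stated inequality. ∎

The main guarantee follows by combining the two parts.

*Proof of Theorem 3.1.* Choose the fixed partition to be optimal for $x$, so that $W(x)=\phi_{\rm OPT}$. By Lemma 3.6, condition (3.1) holds with $b=\beta=0$ and
$$a=\frac{2+3\delta}{1-20\delta},\qquad\rho=\frac{(1+8\delta)(1+1/p)}{1-20\delta}\le2.7 .$$
Lemma 3.2 bounds the expected ratio by
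$$\Big(4+\frac2p\Big)\frac{(1+7\delta)(1+8\delta)}{1-20\delta}\le\Big(4+\frac2p\Big)(1+45\delta)\le4+\frac2p+270\delta.\qquad∎$$

## 4 The running time

**Lemma 4.1.** *After $O(nk(d+\log k))$ operations at the start of a trial, each swap step takes $O(pn(d+\log k))$ operations in expectation.*

*Proof.* As in [10], each point keeps the $k$ centers in a balanced search tree ordered by distance. Seeding and building the trees take $O(nk(d+\log k))$ operations.

In a swap step, drawing $Q$ and computing all distances to it takes $O(pnd)$ operations. To find $u_i$, we scan the tree of $i$ in order until we meet an unmarked center other than $c$. The marks are independent of the trees, so this visits $O(1)$ entries in expectation. Computing the prices and selec the cheapest ones takes $O(n+pk)$ operations. Finally, we evaluate the new solution by making $O(p)$ updates to each tree, and we undo them if the solution is rejected. ∎

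*Proof of Theorem 1.1.* The algorithm performs at most $2KT=(p/\delta)^{O(p)}\,k\log\log k$ swap steps. Repulsion and the evaluation of $\phi$ take $O(nkd)$ operations per trial. Now take $p=\lceil4/\epsilon\rceil$ and $\delta=\epsilon/540$ in Theorem 3.1 and Lemma 4.1. ∎

Taking $p=1$ and $\delta=\epsilon/270$ instead gives the $(6+\epsilon)$-approximation mentioned in the introduction.

## 5 Generalizations

Lemma 3.2 does not depend on how a trial finds its centers. In Section 3 we had $a\approx2$ because the new centers were random points of their clusters. A slower trial can achieve $a\approx1$, and can also respect a restriction on where centers lie.

Let $\mathcal F\subset\mathbb R^d$ be a finite set of allowed centers, and let $\phi_{\mathcal F}$ be the least potential of $k$ centers from $\mathcal F$. An *exhaustive trial* on $z$ starts from any list of $k$ centers in $\mathcal F$. While it can lower $\psi$ by more than $\delta\psi/k$ by replacing at most $p$ centers with equally many points of $\mathcal F$, it does so. The set $\mathcal F$ stays fixed when the data move.

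**Theorem 5.1.** *For $p\ge2$, `repel` with exhaustive trials returns $k$ centers from $\mathcal F$ with $\phi\le(1+9\delta)(3+2/p)\,\phi_{\mathcal F}$.*

*Proof.* Take the fixed partition from an optimal solution over $\mathcal F$, splitting clusters if necessary to get $k$ nonempty ones. Let $y_A\in\mathcal F$ be the center serving $A$ in that solution, and let $y=(y_{A(i)})_i$. With $B=\|(I-L)x-y\|^2$, Lemma 2.1 gives $\phi_{\mathcal F}=W(x)+B$.

By the same lemma and the inequality $\|u+u'\|^2\le\frac32\|u\|^2+3\|u'\|^2$,
$$\|z-y\|^2=W(z)+\|(I-L)z-y\|^2\le W(z)+\tfrac32\|z-x\|^2+3B .$$

Apply Lemma 3.3 with these centers $y_A$ to the output of an exhaustive trial. There are at most $k$ tests. By part (a) and the stopping rule, each has $g_\sigma\le\delta\psi/k$. Part (b) then gives
$$(1-\delta)\psi\le W(z)+\Big(1+\frac1p\Big)R+\tfrac32\|z-x\|^2+3B .$$
This is (3.1) with
$$(a,\rho,b,\beta)=\frac1{1-\delta}\Big(1,\ 1+\frac1p,\ \frac32,\ 3B\Big).$$
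The condition of Lemma 3.2 holds because $(1+5\delta)b<1.6<5/3\le1+a/\rho$. We conclude that
$$\phi\le\frac{1+7\delta}{1-\delta}\Big(\Big(3+\frac2p\Big)W(x)+3B\Big)\le(1+9\delta)\Big(3+\frac2p\Big)\phi_{\mathcal F}.\qquad∎$$

*Proof of Theorem 1.2.* We may assume $\epsilon\le1$. For a given set $\mathcal F$, take $p=\lceil4/\epsilon\rceil$ and $\delta=1/\lceil100/\epsilon\rceil$. Theorem 5.1 then gives ratio at most $3+\epsilon$.

There are only constantly many repulsions, so all coordinates remain rational, with numerators and a common denominator of polynomial length. Every positive value of $\psi$ therefore lies between $2^{-P}$ and $2^P$, where $P$ is polynomial in the input length. Each trial thus makes $O(kP/\delta)$ swaps, and each swap is found by examining $(k|\mathcal F|)^{O(p)}$ possibilities.

For unrestricted centers, let $\mathcal F$ consist of the means of all $t$-tuples of data points, with repetition allowed. Then $|\mathcal F|\le n^t$, and $\phi_{\mathcal F}\le(1+1/t)\phi_{\rm OPT}$ by Lemma 2.1. It suffices to take $t=\lceil8/\epsilon\rceil$ and apply the first case with $\epsilon/2$. ∎

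## 6 Conclusion and future work

Moving the data away from the centers between trials removes the cross term that limits local search to a ratio of 9. With sampled swaps, this gives a $(4+\epsilon)$-approximation whose running time, for fixed $\epsilon$, is within logarithmic factors of k-means++. With exhaustive swaps, it gives $3+\epsilon$.

The difference between these two ratios comes from using one sampled point in place of a cluster's mean. The main open question is whether $3+\epsilon$ can also be reached in $\tilde O(nkd)$ time. We do not know whether either analysis is tight, or whether $4+\epsilon$ is possible in near-linear time with polynomial dependence on $1/\epsilon$.

Finally, we have run no experiments, and the constants in our running time are far too large for direct use. Repulsion itself costs only $O(nd)$ once the points are assigned, and it can be added to any implementation that already restarts. It would be worth measuring its effect when the trials are ordinary runs of k-means++.
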